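\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}

\title{Variational Inference: More Edges Can Make Posterior Thresholding Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Le proposed rounding the label posterior after every iteration of variational inference for the stochastic block model. For equal-sized communities, they proved that any random initialization better than guessing is sufficient once the average degree $d$ exceeds a constant. We study how far this guarantee extends to their general algorithm. It holds for every model with two communities. It is false for almost every model with three or more, including models arbitrarily close to theirs, and the failure is caused by having too many edges. For an explicit family of three-community models that contains their own simulation model, and every sufficiently weak initialization, we find a sharp threshold. The algorithm recovers the communities when $C\le d\le(1-\delta)I^{-1}\log n$, and permanently loses one of them when $d\ge(1+\delta)I^{-1}\log n$, where $I$ is an explicit rate. From the same initialization, the algorithm without rounding succeeds on both sides of the threshold.
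\end{abstract}

\section{Introduction}

Mean-field variational inference is a standard way to fit the stochastic block model (SBM). Its batch coordinate ascent version (BCAVI) alternates between estimating the model parameters and updating an approximate posterior for each node label. The objective is not concave, so the outcome depends on the initialization.

Convergence from an accurate initialization is well understood. Zhang and Zhou \cite{ZZ} proved minimax rates for planted partitions. Liu, Wang and Yue \cite{LWY} recently obtained the optimal error exponent for general block models of diverging degree, starting from spectral clustering. Weak initializations are more delicate, because BCAVI has uninformative stationary points \cite{SWM,YWS}. Li and Le \cite{LL} addressed this with Threshold BCAVI (T-BCAVI), which replaces each posterior by a point mass at its mode. For planted partitions with equal community sizes, they showed that it misclassifies a fraction at most $e^{-cd}$ of the nodes. This holds for any random initialization better than guessing, provided the average degree $d$ exceeds a constant. Their proof treats the version that fits two connection probabilities. They propose the version that fits the whole block matrix for general use, and they describe the passage to unequal sizes as routine.

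We ask how far this guarantee extends to the general algorithm. Our contribution has three parts. First, the guarantee extends to all models with $K=2$ communities, but only to a null set of models when $K\ge3$. For almost every model, a weak initialization and $d\ge C\log n$ leave just two labels in use after one iteration.

Second, and this is the main result, the failure disappears when the network is sparse enough. For three planted communities with sizes between $n/4$ and $2n/5$, we locate a sharp threshold of order $\log n$ for the degree. T-BCAVI succeeds \emph{below} it and fails \emph{above} it. Below the threshold, a small set of atypical nodes keeps the third label alive, and we prove that this set grows back into the missing community.

Third, classical BCAVI succeeds on the same models at every large degree. So the failure is due to the threshold step itself.

T-BCAVI is a network analogue of classification EM \cite{CG}, and it is known that hard and soft assignments can behave differently in mixture models \cite{KMN}. Bad local optima with three components \cite{Jin}, nearly empty clusters at local optima of $k$-means \cite{QZC}, and failures of Lloyd's algorithm in high dimension \cite{Led} have all been studied. It is also known that degrees are informative when communities have unequal sizes \cite{ZMN}. The convergence results cited above ask only that the signal be strong enough. To our knowledge, neither a sharp upper limit on the degree nor the regrowth of an exponentially small class has been proved for these block model algorithms.

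\section{BCAVI With and Without Threshold}

\subsection{Classical BCAVI}

Fix $K$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $Q$ with positive entries and distinct rows, normalized by $\pi^TQ\pi=1$. Node $i\in[n]$ belongs to community $z_i$, and community $k$ has $n\pi_k+O(1)$ nodes. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with
\[
\mathbb P(A_{ij}=1)=\frac dn\,Q_{z_iz_j},\qquad d=d_n=o(n).
\]
A node of community $k$ has expected degree about $d\mu_k$, where $\mu=Q\pi$.

Given a row-stochastic matrix $\Psi\in[0,1]^{n\times K}$, put $n_a=\sum_i\Psi_{ia}$ and
\begin{align*}
\hat B_{ab}&=\frac{\sum_{i\ne j}A_{ij}\Psi_{ia}\Psi_{jb}}{\sum_{i\ne j}\Psi_{ia}\Psi_{jb}},\\
L_{ia}&=\log\frac{n_a}{n}+\sum_{j\ne i}\sum_b\Psi_{jb}\big[A_{ij}\log\hat B_{ab}+(1-A_{ij})\log(1-\hat B_{ab})\big].
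\end{align*}
One iteration of BCAVI replaces $\Psi$ by the row-stochastic matrix with entries proportional to $e^{L_{ia}}$. We set $0\log0=0$. If a denominator vanishes, we set $\hat B_{ab}=1/2$; this value plays no role.

\subsection{Posterior Threshold}

T-BCAVI instead gives node $i$ the single label that maximizes $L_{ia}$, with ties going to the smallest label. This is Algorithm~1 of \cite{LL}. If $n_a=0$ then $L_{ia}=-\infty$, whereas the current label of a node always has a finite score. Hence \emph{a label that becomes empty stays empty}. For either algorithm, $\Psi^{(s)}$ denotes the $s$-th iterate.

\subsection{Initialization}

We use the random initialization of \cite{LL} throughout.

\begin{assumption}[Random initialization]
The initial labels are independent of each other and of $A$. Each is correct with probability $1-\varepsilon$ and is otherwise uniform on the wrong labels. The signal $\eta=1-K\varepsilon/(K-1)$ is a fixed number in $(0,1)$.
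\end{assumption}

For any $\Psi$, let $\nu_a=n_a/n$, and let $W_{ak}$ be the share of the mass of label $a$ that lies in community $k$. Put $X=QW^T$ and $\bar Q=WQW^T$. We call the row $X_k$ the \emph{profile} of community $k$, and the row $\bar Q_a$ the \emph{center} of label $a$. For $\Psi^{(0)}$, these quantities converge in probability to limits $\nu^0,W^0,X^0,\bar Q^0$, determined by
\begin{equation}\label{eq:W}
\nu^0_a=\frac{1-\eta}{K}+\eta\pi_a,\qquad W^0_a=\pi+\frac{\eta\pi_a}{\nu^0_a}(\mathbf e_a-\pi).
\end{equation}
As in Bregman clustering \cite{Ban}, profiles are compared with centers through the divergence
\[
\KL_\nu(y\|v)=\sum_b\nu_b\,\kl(y_b\|v_b),\qquad \kl(y\|v)=y\log(y/v)-y+v.
\]

\section{Theoretical Results}

``With high probability'' means with probability tending to one as $n\to\infty$. The sequence $d_n$ may be bounded. We say that an algorithm \emph{recovers the communities} if, with high probability,
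\begin{equation}\label{eq:rec}
\|\Psi^{(s)}-Z\|_1\le n\big(e^{-cd}+C'2^{-s}\big)\quad\text{for all }s\ge0.
\end{equation}
Here $\|\cdot\|_1$ is the entrywise norm, and $c,C'>0$ do not depend on $n$, $d$ or $s$.

\subsection{General Block Models}\label{sec:gen}

We begin with the cases in which every informative initialization works.

\begin{proposition}[Two communities, or full symmetry]\label{prop:two}
Suppose that $K=2$, or that $\pi$ is uniform and $Q$ has one value on its diagonal and another off it. For every $\eta\in(0,1)$ there is a constant $C$ such that both algorithms recover the communities when $d\ge C$.
\end{proposition}

The symmetric case is essentially the result of \cite{LL}. The next theorem shows that it is exceptional. Put
\[
u_a=\pi_a(\mu_a-1),\qquad a\in[K].
\]

\begin{theorem}[Only two labels survive]\label{thm:generic}
Let $K\ge3$, and suppose that $u_1,\dots,u_K$ are distinct and nonzero. There are $\eta_0,C>0$, depending only on $(\pi,Q)$, with the following property. If $\eta<\eta_0$ and $d\ge C\log n$, then with high probability every iterate $\Psi^{(s)}$, $s\ge1$, of T-BCAVI uses at most two labels.
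\end{theorem}

The hypothesis excludes only the zero set of a nonzero polynomial. It therefore holds for almost every $(\pi,Q)$. For a planted partition, $u_a$ is proportional to $\pi_a(\pi_a-\sum_b\pi_b^2)$, so it also holds for almost every choice of sizes. An arbitrarily small perturbation of equal sizes thus reduces the accuracy from nearly $1$ to at most about $2/K$, at degrees where exact recovery is possible \cite{AS}.

\subsection{Three Planted Communities}\label{sec:three}

The condition $d\ge C\log n$ in Theorem~\ref{thm:generic} is not an artifact of the proof. We show this, and find the exact constant, in the following family.

\begin{assumption}[Three planted communities]\label{ass:three}
Let $K=3$, $Q_{aa}=\alpha$ and $Q_{ab}=\beta$ for $a\ne b$, where $\alpha>\beta>0$. The sizes satisfy
\[
\tfrac14\le\pi_1<\pi_2<\pi_3\le\tfrac25,\qquad \pi_2\ne\pi_1^2+\pi_2^2+\pi_3^2.
\]
\end{assumption}

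Let $V^0$ be the polyhedron of all $y\in[0,\infty)^3$ such that $\KL_{\nu^0}(y\|\bar Q^0_2)\le\KL_{\nu^0}(y\|\bar Q^0_a)$ for $a=1,3$. Define
\[
I(\eta)=\min_{y\in V^0}\KL_{\nu^0}(y\|X^0_2),\qquad I_0=\mu_2-1-\log\mu_2>0.
\]

\begin{theorem}[Sharp upper threshold for T-BCAVI]\label{thm:main}
Under Assumption~\ref{ass:three}, $I(\eta)=I_0+O(\eta)$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$ and $\delta\in(0,1)$, the following hold for some constant $C$.
\begin{enumerate}
\item[(a)] If $C\le d\le(1-\delta)\dfrac{\log n}{I(\eta)}$, then T-BCAVI recovers the communities.
\item[(b)] If $d\ge(1+\delta)\dfrac{\log n}{I(\eta)}$, then with high probability label $2$ is empty for all $s\ge1$. In particular, every such iterate misclassifies at least $n/4-O(1)$ nodes, under any permutation of the labels.
\end{enumerate}
\end{theorem}

The mechanism is as follows. From a weak start, the first iteration sorts the nodes by degree. Label $2$ goes only to nodes whose degree is atypically close to $d$, and there are about $ne^{-I(\eta)d}$ of them. In case (b) there are none. In case (a) their average profile may be too distorted, and their estimated proportion too small, to attract any typical node. They do attract slightly less atypical nodes, however. The class then grows by a factor $e^{\Omega(d)}$ per iteration, and it captures community $2$ after a bounded number of iterations.

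One consequence is that discarding data repairs the algorithm. In case (b), keep each edge independently with probability $C/d$. The resulting network falls under case (a), and T-BCAVI succeeds on it from the same initialization. Removing the threshold step is another repair.

\begin{theorem}[No upper threshold for BCAVI]\label{thm:soft}
Under Assumption~\ref{ass:three}, there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$ and some constant $C$, BCAVI recovers the communities whenever $d\ge C$.
\end{theorem}

For $d\gg\log n$, rounding once after $O(\log n)$ iterations therefore labels every node correctly. Rounding after each iteration mislabels at least about a quarter of the nodes.

\section{Numerical Examples}

The values below are evaluated from the formula for $I_0$; we report no simulations. The unbalanced three-community model in the experiments of \cite{LL} has $\pi=(0.25,0.35,0.40)$ and $\alpha/\beta=10/3$, so it satisfies Assumption~\ref{ass:three}. Here $\mu_2=1090/1083$, and as $\eta\to0$ the threshold approaches about $4.8\times10^4\log n$. For $\pi=(0.29,0.31,0.40)$ and $\alpha/\beta=10$, it approaches about $430\log n$. These degrees cannot occur when $n=600$, so our theorems do not conflict with the experiments in \cite{LL}.

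\section{Discussion}

For general T-BCAVI, a guarantee covering every informative initialization and every large degree is available when $K=2$ and almost never when $K\ge3$. For weak initializations under Assumption~\ref{ass:three}, it holds up to degree $I(\eta)^{-1}\log n$ and no further. These results concern the algorithm that estimates the whole block matrix and the proportions. They do not contradict the theorems of \cite{LL} on the two-parameter version.

We have not made $\eta_0$ or $C$ explicit. It remains open whether sparsity also rescues T-BCAVI when $K\ge4$, where several small classes compete for the missing communities.

\appendix

\section{Proofs of Results in Section~\ref{sec:gen}}

Constants in $O(\cdot)$ depend only on $(\pi,Q)$. All statements assume that $n$ is large and that $d\ge C$, where $C$ may depend on every tolerance fixed beforehand, including $\eta$. For vectors, $|\cdot|$ is the maximum norm and operations are coordinatewise. Write
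\[
D_i=\sum_jA_{ij},\quad N=A\Psi,\quad \hat Q=\frac nd\hat B,\quad
\vol(S)=\sum_{i\in S}(1+D_i),\quad A(S,S')=\sum_{i\in S,\,j\in S'}A_{ij}.
\]
Then $L_{ia}=D_i\log(d/n)+\log\nu_a+\sum_bT_{iab}$, where
\begin{align}
T_{iab}&=N_{ib}\log\hat Q_{ab}+(n_b-\Psi_{ib}-N_{ib})\log(1-\hat B_{ab})\label{eq:T}\\
&=N_{ib}\log\hat Q_{ab}-d\nu_b\hat Q_{ab}+o(d+D_i)\qquad\text{if }\hat Q_{ab}=O(1).\label{eq:T2}
\end{align}
With $\langle x,y\rangle=\sum_b\nu_bx_by_b$, we use three standard facts:
\begin{align}
\KL(y\|v)-\KL(y\|v')&=\langle y,\log(v'/v)\rangle-\langle1,v'-v\rangle,\label{eq:aff}\\
\KL(y\|v)&\ge\langle y,\log f\rangle-\langle v,f-1\rangle\quad\text{for every vector }f>0,\label{eq:dual}\\
\KL(y\|v)&\ge\kl(\langle1,y\rangle\|\langle1,v\rangle),\quad\text{with equality exactly when }y\propto v.\label{eq:logsum}
\end{align}

The first lemma is a form of the Poisson large deviation estimate for degree profiles; compare \cite{AS}.

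\begin{lemma}[Counting atypical nodes]\label{lem:count}
Split the nodes deterministically into a fixed number of blocks with weights $\nu_b>0$. Let $d\nu_bY_{ib}$ be the number of neighbors of $i$ in block $b$. Suppose that $\E Y_i\to v>0$ uniformly over community $k$. Fix $\xi>0$ and a nonempty subset $F$ of the nonnegative orthant. Put $J=\inf_F\KL_\nu(\cdot\|v)$ and $U=\{i:z_i=k,\ Y_i\in F\}$. With high probability:
\begin{enumerate}
\item[(a)] $\vol(U)\le ne^{-(J-\xi)d}$;
\item[(b)] $|U|\ge ne^{-(J+\xi)d}$, provided that $F$ is open and $(J+\xi)d\le\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Chernoff's bound gives $\mathbb P(Y_i=y)\le\exp(-d\,\KL_\nu(y\|\E Y_i))$. It also gives $\E[(1+D_i);D_i>\Lambda d]\le e^{-\Lambda d}$ for large $\Lambda$. Only polynomially many (in $d$) values of $Y_i$ have $D_i\le\Lambda d$. Hence $\E\vol(U)\le ne^{-(J-\xi/2)d}$. If $d\ge\sqrt{\log n}$, then (a) follows from Markov's inequality. Otherwise, note that changing $A_{ij}$ changes $\vol(U)$ by $O(1+D_i+D_j)$. By the Efron--Stein inequality, any statistic with this property has
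\begin{equation}\label{eq:ES}
\text{variance }O(nd^3).
\end{equation}
The bound in (a) is now $n^{1+o(1)}$, so Chebyshev's inequality applies.

For (b), choose an attainable $y\in F$ within $O(1/d)$ of a fixed positive near-minimizer. Since $d=O(\log n)$, we have $\mathbb P(Y_i=y)=(1+o(1))P_y$, where $P_y$ is the corresponding probability for independent Poisson counts with the same means. Stirling's formula gives $P_y\ge e^{-(J+\xi/2)d}$, so $nP_y\to\infty$. Conditioning on $A_{ij}$ gives $\mathbb P(Y_i=Y_j=y)\le(1+o(1))P_y^2$. The second moment method finishes the proof.
\end{proof}

Fix $\Lambda$ so large that, with high probability, the nodes of degree above $\Lambda d$ have volume at most $ne^{-2d}$. Call these nodes \emph{heavy}. The contraction in the next lemma follows the argument of \cite{LL}; see also \cite{ZZ,LWY}.

\begin{lemma}[Uniform estimates]\label{lem:unif}
There are $\zeta_0,c>0$ such that, for any fixed $\zeta>0$, the following hold with high probability, simultaneously for all $\Psi$ and for both algorithms. Call $\Psi$ \emph{warm} if $\|\Psi-Z\|_1\le\zeta_0n$, and let $\Psi^+$ be the next iterate.
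\begin{enumerate}
\item[(a)] All but $O(nd^{-1/4})$ nodes satisfy $N_{ib}=d\nu_bX_{z_ib}+O(d^{3/4})$ for all $b$. If $\nu_a,\nu_b\ge\zeta$, then $\hat Q_{ab}=\bar Q_{ab}+O(\zeta^{-2}d^{-1/2})$.
\item[(b)] $A(G,G)=O\big((\sqrt d+d|G|/n)|G|\big)$ for every set $G$ without heavy nodes.
\item[(c)] If $\Psi$ is warm, then $\|\Psi^+-Z\|_1\le\frac12\|\Psi-Z\|_1+ne^{-cd}$.
\item[(d)] If all $\nu_a\ge\zeta$, and $\KL_\nu(X_k\|\bar Q_k)+\zeta\le\KL_\nu(X_k\|\bar Q_a)$ for all $a\ne k$, then $\Psi^+$ is warm.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.1]{LLV}. It states that if all edge probabilities are at most $d_*/n$, and one reduces the weights of edges at any set of at most $10n/d_*$ nodes so that all degrees become at most $d'$, then with probability at least $1-1/n$ the resulting matrix is within an absolute constant times $\sqrt{d_*}+\sqrt{d'}$ of $\E A$ in operator norm. Let $A'$ be $A$ with all edges at heavy nodes deleted. Then
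\[
\|A'-\E A\|=O(\sqrt d),\qquad \|A-A'\|_1\le2ne^{-2d}.
\]
This gives (b). By Cauchy--Schwarz it also gives $\sum_{i,b}|N_{ib}-d\nu_bX_{z_ib}|=O(n\sqrt d)$, which implies (a). Part (d) follows from (a) and \eqref{eq:T2}.

For (c), recall that the rows of $Q$ are distinct. By (a) and \eqref{eq:T2}, there are $r,c'>0$ such that, if $\zeta_0$ is small, every node with $\max_b|N_{ib}-d\pi_bQ_{z_ib}|\le3rd$ has $L_{iz_i}\ge L_{ia}+c'd$ for all $a\ne z_i$. Write
\[
N=AZ+(A-A')(\Psi-Z)+(A'-\E A)(\Psi-Z)+(\E A)(\Psi-Z).
\]
By Lemma~\ref{lem:count}, the first term differs from $(d\pi_bQ_{z_ib})$ by more than $rd$ in at most $ne^{-c''d}$ rows. The second term vanishes outside $2ne^{-2d}$ rows. The third has squared Frobenius norm $O(d\|\Psi-Z\|_1)$, so it exceeds $rd$ in $O(\|\Psi-Z\|_1/d)$ rows. The entries of the fourth are $O(\zeta_0d)\le rd$. Every remaining node contributes at most $2Ke^{-c'd}$ to the error.
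\end{proof}

By (c), in order to prove \eqref{eq:rec} it suffices to reach a warm iterate within a bounded number of steps.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The rows of $\bar Q^0$ are distinct. Indeed, for $K=2$ the matrix $W^0$ is invertible and $W^0_1-W^0_2$ is a nonzero multiple of $\mathbf e_1-\mathbf e_2$. In the symmetric case, $\bar Q^0_{ab}=1+\eta^2(Q_{ab}-1)$.

Fix $a\ne k$. For a probability vector $w$, put $f(w)=\KL_{\nu^0}(w^TX^0\|\bar Q^0_a)-\KL_{\nu^0}(w^TX^0\|\bar Q^0_k)$. This function is affine by \eqref{eq:aff}, and $f(W^0_k)>0>f(W^0_a)$. If $K=2$, then $W^0_k$ lies between $W^0_a$ and $\mathbf e_k$. In the symmetric case, $f(\pi)=0$ and $W^0_k$ lies between $\pi$ and $\mathbf e_k$. Either way $f(\mathbf e_k)>0$, so $\Psi^{(1)}$ is warm by Lemma~\ref{lem:unif}(d).
\end{proof}

\begin{lemma}[First step: Sorting by degree]\label{lem:first}
Let $Y^0_{ib}=(A\Psi^{(0)})_{ib}/(d\nu^0_b)$ and fix $\xi>0$. With high probability, the scores computed from $\Psi^{(0)}$ satisfy, for all $i,a,b$,
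\begin{align}
L_{ia}-L_{ib}&=d\big[\KL_{\nu^0}(Y^0_i\|\bar Q^0_b)-\KL_{\nu^0}(Y^0_i\|\bar Q^0_a)\big]+O(\xi(d+D_i)),\label{eq:first1}\\
L_{ia}-L_{ib}&=K\eta(u_a-u_b)(D_i-d)+O(\eta^2(d+D_i)).\label{eq:first2}
\end{align}
If the $u_a$ are distinct, there is $C_0=C_0(\pi,Q)$ such that, for small $\eta$, T-BCAVI assigns the label $\arg\max u$ when $D_i>(1+C_0\eta)d$ and the label $\arg\min u$ when $D_i<(1-C_0\eta)d$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:unif}(a) and \eqref{eq:T2} give \eqref{eq:first1}. By \eqref{eq:W}, $\bar Q^0_{ab}=1+K\eta(u_a+u_b)+O(\eta^2)$. Thus \eqref{eq:aff} yields, for all $y\ge0$,
\begin{equation}\label{eq:slab}
\KL_{\nu^0}(y\|\bar Q^0_b)-\KL_{\nu^0}(y\|\bar Q^0_a)=K\eta(u_a-u_b)(\langle1,y\rangle-1)+O\big(\eta^2(1+\langle1,y\rangle)\big).
\end{equation}
Since $d\langle1,Y^0_i\rangle=D_i$, taking $\xi\le\eta^2$ gives \eqref{eq:first2}, and the last claim follows.
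\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $r=\frac12\min_k|\mu_k-1|>0$. If $d\ge C\log n$, then Chernoff's bound and a union bound give $|D_i/d-1|\ge r$ for all $i$, with high probability. When $C_0\eta<r$, Lemma~\ref{lem:first} shows that $\Psi^{(1)}$ uses only two labels. The other labels stay empty.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:three}}

Put $\sigma=\sum_a\pi_a^2$, $[t]=\beta+t(\alpha-\beta)$ and $\varphi(x)=\kl(1\|x)=x-1-\log x$. Then $[\sigma]=1$, $\mu_k=[\pi_k]$, $\mu_1<1<\mu_3$ and $I_0=\varphi(\mu_2)$.

Set $(h,\ell)=(3,1)$ if $\mu_2>1$, and $(h,\ell)=(1,3)$ otherwise. Sorting by degree merges community $2$ into community $h$. Accordingly, put $2^\circ=h^\circ=h$ and $\ell^\circ=\ell$, and let $Z^\circ$ be the membership matrix of the merged labeling $z^\circ$. Its two blocks have weights $\omega_h=\pi_2+\pi_h$ and $\omega_\ell=\pi_\ell$. From now on, $\KL$ and $\langle\cdot,\cdot\rangle$ without a subscript use these weights, and $Y_i\in\mathbb R^2$ is defined from these blocks as in Lemma~\ref{lem:count}. The limiting means of $Y_i$ in the three communities, and the center of the merged class, are
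\[
v_2=([\pi_2/\omega_h],\beta),\quad v_h=([\pi_h/\omega_h],\beta),\quad v_\ell=(\beta,\alpha),\quad m=\frac{\pi_2v_2+\pi_hv_h}{\omega_h}.
\]
Coordinates are indexed by $h,\ell$. Note that $\langle1,v_k\rangle=\mu_k$ and $\langle1,Y_i\rangle=D_i/d$.

\begin{lemma}[Properties of the model]\label{lem:model}
\leavevmode
\begin{enumerate}
\item[(a)] $u_1<u_2<u_3$, and $I_0<\min\{\varphi(\mu_1),\varphi(\mu_3),1/2\}$.
\item[(b)] There is $I_1>I_0$ with the following properties. If $\KL(y\|v_\ell)\le\KL(y\|m)$, then $\KL(y\|v_k)\ge I_1$ for $k=2,h$. If $\KL(y\|m)\le\KL(y\|v_\ell)$, then $\KL(y\|v_\ell)\ge I_1$.
\item[(c)] The numbers $g_{kb}=(\mu_k-1)(u_{k^\circ}-u_b)$, $b\ne k^\circ$, are positive, and $g_{22}$ is strictly the smallest.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $3/10<\pi_2<3/8$. Also $1/3\le\sigma\le7/20$, because $\sum_a(\pi_a-\frac14)(\pi_a-\frac25)\le0$. Put $\Delta_a=\pi_a-\sigma$. Then $|\Delta_2|\le1/20$, and $\Delta_h$ has the sign of $\Delta_2$ and larger modulus. Since $\sum_a\pi_a\Delta_a=0$,
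\begin{equation}\label{eq:Delta}
|\Delta_\ell|>\frac{1-\pi_\ell}{\pi_\ell}|\Delta_2|\ge\tfrac32|\Delta_2|.
\end{equation}

(a) The ordering follows from
\begin{equation}\label{eq:u}
u_b-u_a=(\alpha-\beta)(\pi_b-\pi_a)(\pi_a+\pi_b-\sigma).
\end{equation}
Clearly $\varphi(\mu_h)>I_0$. We use the bounds
\[
\frac{(x-1)^2}{2\max(1,x)}\le\varphi(x)\le\frac{(x-1)^2}{2\min(1,x)}.
\]
As $\alpha-\beta<1/\sigma\le3$, the number $t=|\mu_2-1|$ is at most $3/20$. By \eqref{eq:Delta},
\[
\varphi(\mu_\ell)\ge\frac{(3t/2)^2}{2(1+3t/2)}>\frac{t^2}{2(1-t)}\ge I_0.
\]
The last inequality also gives $I_0<1/2$.

(b) Let $w=\sqrt\alpha-\sqrt\beta$. By Cauchy--Schwarz, $\min(1,\mu_2)\ge[0.3]\ge0.21(\sqrt\alpha+\sqrt\beta)^2$. Since $|\mu_2-1|\le(\alpha-\beta)/20$, we get $I_0\le w^2/168$. We show that $I_1=w^2/14$ works.

Put $\tau=\sqrt{m_h}-\sqrt\beta\le w$. In the first case, \eqref{eq:aff} and \eqref{eq:dual} with $f=\sqrt{v_\ell/m}$ give
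\[
\KL(y\|v_k)\ge\tfrac12\omega_\ell w^2+\omega_h\Big(\tfrac12\tau^2-(m_h-v_{kh})\frac{\tau}{\sqrt{m_h}}\Big).
\]
With $t=\pi_k/\omega_h\in[5/13,8/13]$, we have $m_h=[t^2+(1-t)^2]$. Therefore
\[
m_h-v_{kh}=(\alpha-\beta)(1-t)(1-2t)\le\tfrac17(\alpha-\beta)\le\tfrac27(m_h-\beta)\le\tfrac47\tau\sqrt{m_h}.
\]
Hence $\KL(y\|v_k)\ge w^2/8-\frac34\cdot\frac1{14}w^2=w^2/14$. In the second case, the choice $f=\sqrt{m/v_\ell}$ gives $\KL(y\|v_\ell)\ge\frac12\omega_\ell w^2\ge w^2/8$.

(c) By (a), all $g_{kb}$ are positive, and for each $k$ the minimum is attained only at $b=2$. Also $g_{h2}>g_{22}$. It remains to compare $g_{\ell2}$ with $g_{22}$, using \eqref{eq:u}. Put $s=\pi_2-\pi_1$ and $t=\pi_3-\pi_2$.

If $h=3$, then $\pi_2>1/3$, so $s>t$. Moreover $|\Delta_1|>2\Delta_2$ by \eqref{eq:Delta}, and $(\pi_1+\pi_2-\sigma)/(\pi_2+\pi_3-\sigma)\ge5/8$. Thus $g_{12}/g_{22}>5/4$.

If $h=1$, then $|\Delta_2|=\pi_3t-\pi_1s$. Hence $|\Delta_2|s\le\pi_3^2t^2/(4\pi_1)\le0.16t^2$, while $\Delta_3t\ge0.6t^2$. Since $\pi_2+\pi_3>\pi_1+\pi_2$, we get $g_{32}>g_{22}$.
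\end{proof}

We next define a deterministic recursion for the small class. A point $x\in(0,\infty)^2$ stands for a class with center $x$ and size about $ne^{-\kappa(x)d}$, where $\kappa(x)=\KL(x\|v_2)$. For $v\in\{m,v_\ell\}$, define the affine function
\[
f_v(y)=\KL(y\|v)-\KL(y\|x)-\kappa(x),
\]
and put $V(x)=\{y\ge0:f_v(y)\ge0\text{ for both }v\}$. The \emph{margin} of $x$ is $\rho(x)=\min_vf_v(x)$. Call $x$ \emph{admissible} if $0<\kappa(x)\le I_0$ and $\rho(x)>0$. For admissible $x$, let $x^+$ be the unique minimizer of $\KL(\cdot\|v_2)$ on $V(x)$.

\begin{lemma}[The recursion reaches the missing community]\label{lem:orbit}
The point $x^{(1)}=v_2/\mu_2$ is admissible, with $\kappa(x^{(1)})=I_0$. For every admissible $x$:
\begin{enumerate}
\item[(a)] $\KL(y\|v_k)\ge\kappa(x)$ for all $y\in V(x)$ and $k=h,\ell$;
\item[(b)] $\kappa(x^+)<\kappa(x)$, and $x^+$ is either admissible or equal to $v_2$.
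\end{enumerate}
The sequence $x^{(s+1)}=(x^{(s)})^+$ reaches $v_2$ after finitely many steps.
\end{lemma}

\begin{proof}
By \eqref{eq:logsum}, $\kappa(x^{(1)})=I_0$ and $\KL(x^{(1)}\|v_\ell)\ge\varphi(\mu_\ell)>I_0$. If $h=3$ then $x^{(1)}_h<v_{2h}<m_h$, and if $h=1$ these inequalities are reversed. Since $m_\ell=v_{2\ell}$, it follows that $\KL(x^{(1)}\|m)>\kappa(x^{(1)})$.

(a) For $y\in V(x)$ and $v\in\{m,v_\ell\}$, apply \eqref{eq:aff} and \eqref{eq:dual} with $f=x/v$ to obtain
\[
\KL(y\|v_k)\ge\kappa(x)+\langle v-v_k,\,x/v-1\rangle.
\]
For $k=\ell$, take $v=v_\ell$. For $k=h$, take $v=m$. As $\KL(x\|m)>\KL(x\|v_2)$, the number $x_h$ lies on the same side of $m_h$ as $v_{2h}$, which is the side opposite to $v_{hh}$. The inner product is therefore nonnegative.

(b) The constraints are strict at $x$ and $x\ne v_2$, so $\kappa(x^+)<\kappa(x)$. The point $x^+$ is positive because $\kl(\cdot\|v)$ has slope $-\infty$ at zero. Since $x^+\in V(x)$,
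\begin{equation}\label{eq:margin}
\rho(x^+)\ge\kappa(x)-\kappa(x^+)>0.
\end{equation}

To prove termination, suppose that $x^+\ne v_2$. The Karush--Kuhn--Tucker conditions give $\theta_v\ge0$ with $\log(x^+/v_2)=\sum_v\theta_v\log(x/v)$ and $\theta_vf_v(x^+)=0$. In particular $\theta=\sum_v\theta_v>0$. We obtain a Pythagorean identity, as in \cite{Cs}:
\[
\KL(y\|v_2)-\KL(y\|x^+)-\kappa(x^+)=\sum_v\theta_vf_v(y).
\]
Indeed, both sides are affine, have the same gradient, and vanish at $x^+$. Put
\[
J(x)=\kappa(x)+\KL(v_2\|x),\qquad \Gamma=\min_{v\in\{m,v_\ell\}}\KL(v_2\|v)>0.
\]
Taking $y=x$ and using \eqref{eq:margin} gives $\rho(x^+)\ge\theta\rho(x)$. Taking $y=v_2$ gives $0<J(x^+)\le\theta(J(x)-\Gamma)$. Hence
\[
\frac{J(x^+)}{\rho(x^+)}\le\frac{J(x)}{\rho(x)}-\frac{\Gamma}{\rho(x)}.
\]
The margin is bounded on the bounded set $\{\kappa\le I_0\}$. So the positive quantity $J/\rho$ falls by at least a fixed amount at each step, which can happen only finitely often.
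\end{proof}

We now show that T-BCAVI follows this recursion. For a hard labeling, let $M$ be the set of nodes with label $2$, and let $S\supseteq M$ be the set where the labeling differs from $z^\circ$. Write $\hat x=(\hat Q_{2h},\hat Q_{2\ell})$. The labeling has \emph{type} $(x,\xi)$ if
\[
|M|\ge\max\{2d,\,ne^{-(\kappa(x)+\xi)d}\},\quad \vol(S)\le ne^{-(\kappa(x)-\xi)d},\quad A(M,M)\le\xi d|M|,\quad|\hat x-x|\le\xi.
\]

\begin{lemma}[First step: Survival of the third label]\label{lem:survive}
We have $I(\eta)=I_0+O(\eta)$. For every $\xi>0$ there is $\eta_0>0$ such that the following holds for $\eta<\eta_0$ and $\delta\in(0,1)$. With high probability, the T-BCAVI iterate $\Psi^{(1)}$ has type $(x^{(1)},\xi)$ in case (a) of Theorem~\ref{thm:main}, and has $M=\emptyset$ in case (b).
\end{lemma}

\begin{proof}
Write $I=I(\eta)$. By \eqref{eq:slab} and $u_1<u_2<u_3$, every $y\in V^0$ has $\sum_b\nu^0_by_b=1+O(\eta)$. Also $\sum_b\nu^0_bX^0_{kb}=\mu_k$. So \eqref{eq:logsum} gives $\KL_{\nu^0}(y\|X^0_k)\ge\varphi(\mu_k)-O(\eta)$ on $V^0$. The point $\bar Q^0_2$ satisfies both constraints of $V^0$ strictly, and $\KL_{\nu^0}(\bar Q^0_2\|X^0_2)=I_0+O(\eta)$. Hence $I=I_0+O(\eta)$. By Lemma~\ref{lem:model}(a), for small $\eta$ we have $I<1$ and $\KL_{\nu^0}(\cdot\|X^0_k)\ge I$ on $V^0$ for every $k$. We apply Lemma~\ref{lem:count} to the vectors $Y^0_i$, conditionally on the initialization.

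In case (b) there are no heavy nodes, because $ne^{-2d}<1$. By \eqref{eq:first1}, each $i\in M$ has $Y^0_i$ in a compact set defined by an arbitrarily small relaxation of the constraints of $V^0$. Thus $|M|\le ne^{-(I-\xi')d}$ for any fixed $\xi'>0$. This bound is less than one when $\xi'$ is small.

Consider case (a). The points at which the constraints are strict are dense in $V^0$. Hence \eqref{eq:first1} and Lemma~\ref{lem:count}(b) give
\[
|M|\ge ne^{-(I+\xi')d}\ge n^{\delta/2},\qquad\xi'=\min\{\eta,\delta I/2\}.
\]
By Lemma~\ref{lem:first}, $S$ is contained in
\[
R=\{i:(D_i/d-1)\operatorname{sign}(\mu_{z_i}-1)\le C_0\eta\}.
\]
Lemmas~\ref{lem:count}(a) and~\ref{lem:model}(a) give $\vol(R)\le ne^{-(I_0-O(\eta))d}$. Given $A_{ij}=1$, the degrees of $i$ and $j$ are independent, so $\E A(R,R)\le ne^{-(2I_0-O(\eta))d}$. The variance bound \eqref{eq:ES} applies to $A(R,R)$. As in Lemma~\ref{lem:count}, a bound of the same form then holds with high probability. In particular, $A(M,S)\le A(R,R)\le|M|$ for small $\eta$.

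Fix $r>0$, and let $G=\{i\in M:z_i=2,\ |Y_i-x^{(1)}|<r\}$. Every $i\in M$ has $|\langle1,Y_i\rangle-1|\le C_0\eta$. On the segment $\langle1,y\rangle=1$, inequality \eqref{eq:logsum} shows that $\KL(y\|v_k)\ge I_0$, with equality only for $k=2$ and $y=x^{(1)}$. By compactness and Lemma~\ref{lem:count}(a), there is $c=c(r)>0$ such that $\vol(M\setminus G)\le ne^{-(I_0+2c)d}\le e^{-cd}|M|$ for small $\eta$.

For $b\in\{h,\ell\}$, the number of edges from $M$ to the nodes with label $b$ is
\begin{equation}\label{eq:row}
d\omega_b\sum_{i\in G}Y_{ib}+O\big(A(G,S)+\vol(M\setminus G)\big).
\end{equation}
Dividing by $d|M|\nu_b$ gives $\hat x=x^{(1)}+O(r)$. Choose first $r$ and then $\eta_0$ small in terms of $\xi$.
\end{proof}

The next lemma is uniform over labelings, so it applies to iterates that depend on $A$.

\begin{lemma}[Beyond the first step: Growth of the small class]\label{lem:grow}
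Let $x$ be an admissible term of the sequence $x^{(s)}$. Put $\kappa^+=\kappa(x^+)$ and fix $I_*>\kappa^+$. For every small $r>0$ there are $\xi,c>0$ such that the following holds with high probability when $C\le d\le(\log n)/I_*$. For every labeling of type $(x,\xi)$, the sets $M^+,S^+$ of the next T-BCAVI iterate satisfy
\begin{equation}\label{eq:G}
ne^{-(\kappa^++r)d}\le|G|\le ne^{-(\kappa^+-r)d},\qquad \vol(S^+\setminus G)\le e^{-cd}|G|
\end{equation}
for some set $G\subseteq M^+$ of non-heavy nodes of community $2$ with $|Y_i-x^+|<r$. The set $U=\{i:z_i=2,\ Y_i=Y_j\text{ for some }j\in G\}$ satisfies $\vol(U\setminus G)\le e^{-cd}|G|$. The next iterate has
\begin{equation}\label{eq:next}
\hat x=x^++O(r+|G|/n),\qquad A(M^+,M^+)=O\big((\sqrt d+d|G|/n)|G|\big).
\end{equation}
In particular, if $x^+\ne v_2$, then the next iterate has type $(x^+,O(r))$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(x)$. Let $H$ consist of $S$, all neighbors of $S$, and all heavy nodes. Then
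\[
\vol(H)\le(2+\Lambda d)\vol(S)+ne^{-2d}\le ne^{-(\kappa-2\xi)d}.
\]
Take $i\notin H$. Then $N_{i2}=0$, and $N_{ib}=d\omega_bY_{ib}$ for $b=h,\ell$. By Lemma~\ref{lem:unif}(a), rows $h$ and $\ell$ of $\hat Q$, restricted to columns $h,\ell$, equal $m$ and $v_\ell$ up to $O(\xi)$. Since $|M|/n$ is exponentially small in $d$, we have $T_{ia2}=O(1)$ for $a=h,\ell$. Since $\hat B_{22}\le\xi d/(|M|-1)\le1/2$, we have $T_{i22}=O(\xi d)$. Up to a common additive term and errors $O(\xi)$, the values of $-L_{ia}/d$ for $a=h,\ell,2$ are therefore
\begin{equation}\label{eq:costs}
\KL(Y_i\|m),\qquad\KL(Y_i\|v_\ell),\qquad\kappa+\KL(Y_i\|x).
\end{equation}

Let $G=\{i\in M^+\setminus H:z_i=2,\ |Y_i-x^+|<r\}$. A node of $S^+\setminus(G\cup H)$ is of one of three kinds:
\begin{enumerate}
\item[(i)] it receives the wrong label among $h,\ell$;
\item[(ii)] it belongs to community $h$ or $\ell$ and receives label $2$;
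\item[(iii)] it belongs to community $2$, receives label $2$, and has $|Y_i-x^+|\ge r$.
\end{enumerate}
In each case, \eqref{eq:costs} places $Y_i$ in a deterministic compact set. As $\xi\downarrow0$, this set decreases to one on which $\KL(\cdot\|v_{z_i})>\kappa^+$. This follows from Lemma~\ref{lem:model}(b) in case (i), from Lemma~\ref{lem:orbit} in case (ii), and from the uniqueness of $x^+$ in case (iii). Also $\kappa>\kappa^+$. By Lemma~\ref{lem:count}(a), there is thus $c\in(0,r)$ such that, for all small $\xi$,
\[
\vol\big(H\cup(S^+\setminus G)\big)\le ne^{-(\kappa^++3c)d}.
\]
The same argument, applied to the relaxation of $V(x)$, gives the upper bound on $|G|$.

For the lower bound, take $y\ne x^+$ on the segment from $x^+$ to $x$, so close to $x^+$ that $|y-x^+|<r$ and $\KL(y\|v_2)<\kappa^++c/4$. Both $f_v(y)$ are positive. For small $\xi$, every node of community $2$ outside $H$ with $Y_i$ in a fixed neighborhood of $y$ belongs to $G$. Provided that $r<I_*-\kappa^+$, Lemma~\ref{lem:count}(b) and the bound on $H$ give $|G|\ge ne^{-(\kappa^++c)d}$. This proves \eqref{eq:G}. Only finitely many deterministic sets were used in Lemma~\ref{lem:count}, so the event does not depend on the labeling.

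Nodes of community $2$ outside $H$ have current label $h$ and no neighbors in $S$. Their exact scores are thus functions of $Y_i$ alone, and so $U\setminus G\subseteq H$.

Finally, $A(G,S^+)\le A(G,G)+\vol(S^+\setminus G)$. Formula \eqref{eq:row} for the new labeling and Lemma~\ref{lem:unif}(b) give \eqref{eq:next}. Moreover $|G|\ge n^{1-(\kappa^++r)/I_*}\ge2d$ and $\vol(S^+)\le(2+\Lambda d)|G|$. If $\kappa^+>0$ and $r<\kappa^+$, then $|G|/n$ is exponentially small in $d$, and the claim about the type follows.
\end{proof}

\begin{lemma}[Capture by a small class]\label{lem:seed}
There is $r_1>0$ such that the following holds with high probability, for both algorithms and all $\Psi$. Suppose that
\[
\|\Psi-Z^\circ\|_1\le r_1n,\qquad n_2\ge ne^{-r_1d},\qquad|\hat x-v_2|\le r_1,
\]
and that $|T_{i22}|\le r_1d$ for all but $r_1n$ nodes. Then the next iterate is warm.
\end{lemma}

\begin{proof}
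Apply Lemma~\ref{lem:unif}(a) and \eqref{eq:T2}. For all but $O(r_1n)$ nodes, the values of $-L_{ia}/d$ for $a=h,\ell,2$ are
\[
\KL(v_{z_i}\|m),\qquad\KL(v_{z_i}\|v_\ell),\qquad\KL(v_{z_i}\|v_2),
\]
up to a common term and errors $O(r_1)$. If $z_i$ is $2$ or $\ell$, the true label has value zero and the others have positive values. If $z_i=h$, the first value is smaller than the second by Lemma~\ref{lem:model}(b) with $y=v_h$. It is smaller than the third because $m$ lies strictly between $v_h$ and $v_2$. Take $r_1$ small compared with these gaps and with $\zeta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The estimate for $I(\eta)$ and part (b) follow from Lemma~\ref{lem:survive}, since empty labels stay empty.

For (a), let $s_*\ge2$ be the first index with $x^{(s_*)}=v_2$, and fix $I_*\in(\kappa(x^{(2)}),I_0)$. Fix $\zeta$ small compared with $r_1^2$, and $r$ small compared with $r_1$. Apply Lemma~\ref{lem:grow} at $x^{(s_*-1)}$ with this $r$, which yields a tolerance $\xi_{s_*-1}$. Working backwards, choose $\xi_s$ so that type $(x^{(s)},\xi_s)$ is mapped to type $(x^{(s+1)},\xi_{s+1})$. All these choices depend only on the model. Finally, choose $\eta_0$ so that Lemma~\ref{lem:survive} applies with $\xi_1$ and $I(\eta)>I_*$ for $\eta<\eta_0$.

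With high probability, $\Psi^{(s_*)}$ then satisfies the conclusions of Lemma~\ref{lem:grow} with $x^+=v_2$ and $\kappa^+=0$. Put $\lambda=|G|/n$. We show that $\Psi^{(s_*+1)}$ is warm, whatever the value of $\lambda$.

\medskip\noindent\textbf{Case 1: $\lambda\le\zeta$.}
By \eqref{eq:G} and \eqref{eq:next}, only the hypothesis on $T_{i22}$ in Lemma~\ref{lem:seed} needs checking. The set $M^+$ has size at least a fixed power of $n$, so \eqref{eq:next} gives $\hat B_{22}\le1/2$ and shows that the second term of \eqref{eq:T} is $O(\sqrt d+\zeta d)$. For the first term, note that $\sum_iN_{i2}=O(\lambda nd)$. If $\lambda<d^{-2}$, this term vanishes for all but $O(n/d)$ nodes. If $\lambda\ge d^{-2}$, we claim that $|\log\hat Q_{22}|=O(1)$. Markov's inequality then shows that the first term is $O(\sqrt\zeta\,d)$ for all but $\sqrt\zeta\,n$ nodes, as required.

To prove the claim, let $U_y=\{i:z_i=2,\ Y_i=y\}$ for each of the $O(d^2)$ attainable values $y$ with $|y-v_2|<r$. Let $P_y$ be the Poisson probability from the proof of Lemma~\ref{lem:count}. Lowering the count in block $h$ by one multiplies $P_y$ by $(1+o(1))y_h/v_{2h}$. Hence
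\[
\E|U_y|=(1+o(1))n\pi_2P_y,\qquad
\E A(U_y,U_{y'})=(1+o(1))\frac{d\alpha}{n}(n\pi_2)^2P_yP_{y'}\frac{y_hy'_h}{v_{2h}^2}.
\]
By \eqref{eq:ES} and $d=O(\log n)$, with high probability all these statistics are within $n^{2/3}$ of their means. The set $U$ of Lemma~\ref{lem:grow} is a union of sets $U_y$, and $|U|\ge n/d^2$. Summing shows that $A(U,U)$ is within constant factors of $d|U|^2/n$, which is at least $|G|/d$. The symmetric difference of $U$ and $M^+$ has volume at most $2e^{-cd}|G|$. The claim follows.

\medskip\noindent\textbf{Case 2: $\lambda>\zeta$.}
We check the hypothesis of Lemma~\ref{lem:unif}(d). Put $t=(\pi_2-\lambda)/(\omega_h-\lambda)\le\pi_2/\omega_h\le3/5$. Up to errors $O(e^{-cd}+1/n)$, the labels $(h,2,\ell)$ have weights $\nu=(\omega_h-\lambda,\lambda,\pi_\ell)$, and the profiles are
\[
X_h=([1-t],\beta,\beta),\qquad X_2=([t],\alpha,\beta),\qquad X_\ell=(\beta,\beta,\alpha).
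\]
The centers are $\bar Q_h=(1-t)X_h+tX_2$, $\bar Q_2=X_2$ and $\bar Q_\ell=X_\ell$. Communities $2$ and $\ell$ strictly prefer their own centers. For community $h$, convexity gives
\[
\KL_\nu(X_h\|\bar Q_h)\le t\,\KL_\nu(X_h\|X_2)<\KL_\nu(X_h\|\bar Q_2).
\]
It remains to compare
\begin{align*}
\KL_\nu(X_h\|\bar Q_h)&=(\omega_h-\lambda)\,\kl\big([1-t]\,\big\|\,[1-t+t(2t-1)]\big)+\lambda\,\kl(\beta\|[t]),\\
\KL_\nu(X_h\|\bar Q_\ell)&=(\omega_h-\lambda)\,\kl\big([1-t]\,\big\|\,[0]\big)+\pi_\ell\,\kl(\beta\|\alpha).
\end{align*}
We have $|t(2t-1)|\le1-t$, and $\kl(x\|x+s)\le\kl(x\|x-s')$ whenever $|s|\le s'<x$. So the first term of the upper line is at most that of the lower line. For the second terms, $\lambda\,\kl(\beta\|[t])\le\lambda t\,\kl(\beta\|\alpha)$ and $\lambda t\le\frac38\cdot\frac35<\pi_\ell$. All preferences are thus strict, and by compactness they hold with a uniform margin for $\lambda\in[\zeta,\pi_2]$.

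\medskip
In both cases $\Psi^{(s_*+1)}$ is warm, and Lemma~\ref{lem:unif}(c) gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
We verify the hypotheses of Lemma~\ref{lem:seed} for the BCAVI iterate $\Psi=\Psi^{(1)}$. Fix a small $r>0$, and call $i$ \emph{regular} if $|Y_i-v_{z_i}|<r$. By Lemma~\ref{lem:count}(a), the set $H$ of irregular nodes has volume at most $ne^{-\gamma d}$, where $\gamma>0$ does not depend on $\eta$. By \eqref{eq:first2}, a regular node of community $k$ has
\[
\Psi_{ib}=\exp\{-3\eta d\,(g_{kb}+O(r+\eta))\},\qquad b\ne k^\circ.
\]
Let $G$ be the set of regular nodes of community $2$. Choose $r$ small, and then $\eta_0$ small compared with $r$ and $\gamma$. By Lemma~\ref{lem:model}(c), there is $c=c(\eta)>0$ such that
\begin{gather}
e^{-O(\eta)d}\le\Psi_{i2}\le1-\Psi_{iz^\circ_i}\le e^{-cd}\quad\text{for regular }i,\label{eq:s1}\\
\vol(H)+\sum_{i\notin G}(1+D_i)\Psi_{i2}\le e^{-cd}n_2.\label{eq:s2}
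\end{gather}
In particular, the first two hypotheses of Lemma~\ref{lem:seed} hold. Moreover,
\begin{equation}\label{eq:s3}
\sum_{i,j}A_{ij}\Psi_{i2}(1-\Psi_{jz^\circ_j})\le\vol(H)+e^{-cd}\sum_iD_i\Psi_{i2}\le n_2/8.
\end{equation}
Therefore $\sum_i\Psi_{i2}N_{ib}=d\omega_b\sum_{i\in G}\Psi_{i2}Y_{ib}+O(n_2)$ for $b=h,\ell$. The denominator of $\hat B_{2b}$ is $n_2(n_b+O(1))$. Together with \eqref{eq:s2}, this gives $\hat x=v_2+O(r)$.

It remains to bound $T_{i22}$. Among the regular nodes there are at least $nd/2$ adjacent ordered pairs and at least $n^2/2$ non-adjacent ones. Also $\sum_iD_i\le2nd$. The lower bound in \eqref{eq:s1} then gives
\[
|\log\hat Q_{22}|+|\log(1-\hat B_{22})|=O(\eta d).
\]
Since $\sum_iN_{i2}=O(nde^{-cd})$, all but $r_1n$ nodes have $N_{i2}\le1$. For these nodes the first term of \eqref{eq:T} is $O(\eta d)$. If $n_2\le2$, the second term is also $O(\eta d)$. If $n_2>2$, the denominator of $\hat B_{22}$ is at least $n_2^2/2$. Then \eqref{eq:s3} gives $\hat B_{22}\le1/(4n_2)$, and the second term is $O(1)$. Thus $\Psi^{(2)}$ is warm, and \eqref{eq:rec} follows.
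\end{proof}

\end{document}
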